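# Truncated Distance Kernels Have Factorial Total Mass for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Huang, Chen and Suykens construct unbiased random features for stationary indefinite kernels whose Fourier transform is a signed measure of finite total mass. We study how far this approach can go for the truncated distance kernels $(1-\|x-x'\|)_+^p$, with an arbitrary norm on $\mathbb R^d$. For fixed $p$, every norm gives total mass at least $e^{d\log d-O(d)}$, and the $\ell_1$ norm attains this order. For the truncated $\ell_1$ kernel ($p=1$), the mass is $(2/\pi)^d d!$ up to a polynomial factor. Whatever the norm, an unbiased feature map with variance at most one on the unit ball needs $e^{2d\log d-O(d)}$ features, even if it is not of Fourier type. The proof compares the total mass with a weighted volume of the unit ball in Funk geometry. For $0<p<1$ the two quantities are equivalent, which gives a necessary and sufficient condition for positive decomposition without any smoothness assumption. For $p=1$ they agree up to a logarithm in the weight.

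## 1 Introduction

Cutting off a distance at a fixed radius is a simple way to obtain a similarity function. Given a norm on $\mathbb R^d$ and $p>0$, it yields
$$k_p(x-x')=(1-\|x-x'\|)_+^p .$$
These kernels are usually not positive definite (PD). The $\ell_1$ norm with $p=1$ gives, up to scaling, the truncated $\ell_1$ (TL1) kernel [1]. The spherical polynomial kernel [2], extended by zero, has the same boundary behavior as the Euclidean $k_p$.

Liu, Huang, Chen and Suykens [3] treat indefinite kernels through signed measures. If the Fourier transform has finite total mass, its Jordan decomposition writes the kernel as a difference of PD kernels. This places the kernel in a reproducing kernel Kreĭn space (RKKS) and gives unbiased random features, with variance controlled by the squared mass. The TL1 kernel is one of their motivating examples, but they do not analyze it. For the Euclidean norm the mass is infinite once $d\ge 2p+1$. It is therefore natural to ask: *which norms give a finite total mass, and how small can that mass be?*

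We approach this question through the geometry of the unit ball. A contour rotation bounds the mass from below by a weighted Funk volume. A double counting of vertices of perturbed polytopes then shows that this volume is always factorially large. The contributions are as follows.

- In Section 3.1, we bound the total mass above and below by Funk volumes, for every norm. This decides positive decomposition for $0<p<1$, and for $p=1$ outside a logarithmic borderline.
- In Sections 3.2 and 3.3, we show that the least mass over all norms is $e^{d\log d+O(d)}$. The least number of unbiased features is $e^{2d\log d+O(d)}$, and the algorithm of [3] attains it.
- In Section 4, we determine the mass of the TL1 kernel up to a polynomial factor. We also show that the $L^1$ bound of Seeger and Ziesler for Riesz means has the sharp exponent for every planar convex domain.

## 2 Preliminaries and Related Works

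Throughout, $K$ is the closed unit ball of $\|\cdot\|$, $K^\circ$ is its polar, and $h(\eta)=\max_{z\in K}\langle\eta,z\rangle$. We write $|E|$ for the volume of a set $E$.

### 2.1 Positive decomposition and signed measures

For a continuous integrable function $f$, define its spectral density and *total mass* by
$$\mu_f(\omega)=(2\pi)^{-d}\int f(z)e^{-i\langle\omega,z\rangle}dz,\qquad m(f)=\int|\mu_f(\omega)|\,d\omega .$$
The mass is the Wiener algebra norm. It dominates the supremum norm and is invariant under invertible affine changes of variable. It is submultiplicative, and multiplicative on tensor products.

A real even function $k$ has a *positive decomposition* if $k(x-x')=k_+(x,x')-k_-(x,x')$ for PD kernels $k_\pm$ on $\mathbb R^d$. This is equivalent to the existence of an RKKS with kernel $k$; see [3].

**Proposition 1.** *A continuous, even, compactly supported $k$ has a positive decomposition if and only if $m(k)<\infty$.*

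The proof in [3] takes $k_\pm$ to be stationary and continuous. Appendix A assumes nothing about them. Its localization argument is essentially that of Shulman, Todorov and Turowska for local Schur multipliers [4].

### 2.2 Funk volume

For $z$ in the interior of $K$, put
$$S_K(z)=\int_{\mathbb R^d}e^{\langle\eta,z\rangle-h(\eta)}d\eta=d!\,|(K-z)^\circ| .$$
Up to normalization, this is the Holmes–Thompson volume density of the Funk geometry of $K$ [5]. Define
$$V_K(r)=\int_{rK}S_K,\qquad I_p(K)=\int_K(1-\|z\|)^pS_K(z)\,dz,\qquad \alpha(K)=\inf\{p>0:I_p(K)<\infty\}.$$
The sets $rK$ are Funk balls, and $\alpha(K)$ is the upper exponential growth rate of their volumes.

We use Kuperberg's inequality [6]: every origin-symmetric convex body satisfies
$$d!\,|K|\,|K^\circ|\ge\pi^d. \tag{2.1}$$

### 2.3 Related works

The signed measure construction has been refined by orthogonal sampling [7] and by rejection sampling for compactly supported Euclidean kernels [8]. The latter work notes that the spectral density ceases to be integrable when $d$ is large relative to the exponent.

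In harmonic analysis, $m(k_p)$ is the $L^1$ norm of the Riesz means of $K$. For the Euclidean ball it is classical that this norm is finite exactly when $p>(d-1)/2$. For polytopes it is finite for all $p>0$ [9]. For a planar convex domain, Seeger and Ziesler [10] prove finiteness when $p$ exceeds a cap covering exponent, and show sharpness for particular domains. Further planar results are in [11, 12]. We know of no earlier matching lower bound for every domain.

Our analytic lower bound is closest to the weighted Fourier inequalities of Bampouras and Perfekt [13, 14, 15], whose weight is comparable to $S_K$ in fixed dimension. For $f$ supported in $K$, Bampouras proves a Hardy inequality $\int|f|S_K\le C_K\,m(f)$ for polytopes [13]. For all convex bodies he proves a Helson inequality $\int|f|^2S_K\le C_d\,m(f)^2$, also using support functions and polar coordinates [15]. The latter shows that finite mass forces $p\ge\alpha(K)/2$. We obtain $p\ge\alpha(K)$, with an explicit constant and a converse.

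Faifman, Vernicos and Walsh [5] conjecture the sharp lower bound for $V_K(r)$ and prove it for unconditional bodies. We prove a weaker estimate for all symmetric bodies (Lemma 3). It adapts Winter's comparison of flag numbers with the Mahler volume [16], in which points of one polytope parametrize triangulations of its polar. A related counting appears in the announced proof of the symmetric Mahler conjecture [17]. Our proofs do not depend on [16] or [17].

## 3 Model

### 3.1 Which truncated distance kernels belong to an RKKS

The basic estimate applies to every nonnegative kernel with compact support.

**Theorem 1.** *If $k\ge0$ is continuous and vanishes outside $K$, then*
$$m(k)\ge(2\pi)^{-d}\int_K k(z)S_K(z)\,dz .$$

*Proof.* See Appendix B. ∎

For truncated distances this estimate can be reversed. Set
$$\tau_p(\varepsilon)=\begin{cases}\varepsilon^p,&0<p<1,\\ \varepsilon\log(e/\varepsilon),&p=1,\\ \varepsilon,&p>1.\end{cases}$$

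**Theorem 2.** *The following statements hold for every norm on $\mathbb R^d$.*

*(i) **Total mass:** For $p>0$, with a constant independent of the norm,*
$$(2\pi)^{-d}I_p(K)\le m(k_p)\le C_{d,p}\int_K\tau_p(1-\|z\|)S_K(z)\,dz .$$

*(ii) **Existence:** For $0<p<1$, the kernel $k_p$ has a positive decomposition if and only if $I_p(K)<\infty$. The kernel $k_1$ has one if $\alpha(K)<1$. It has none if $I_1(K)=\infty$, in particular if $\alpha(K)>1$.*

*(iii) **Boundary decay:** For every $p>0$, we have $I_p(K)<\infty$ if and only if some continuous even $k$ with $ck_p\le k\le Ck_p$, where $c,C>0$, has a positive decomposition.*

*Proof.* See Appendix C. ∎

**Remark:** For $p>1$, finiteness of $I_p(K)$ does not suffice for $k_p$ itself, because the norm can have singularities inside $K$. Section 4 gives an example. Theorems 1 and 2(i) do not use symmetry, so they also hold for the gauge of any convex body with the origin in its interior.

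### 3.2 The least possible total mass

**Theorem 3.** *Let $p>0$ and $d\ge1$.*

*(i) **Every norm:***
$$m(k_p)\ \ge\ \frac{I_p(K)}{(2\pi)^d}\ \ge\ \frac{d!\,|K||K^\circ|}{e(d+1)^p}\cdot\frac{d!}{(4\pi p)^d}\ \ge\ \frac{1}{e(d+1)^p}\cdot\frac{d!}{(4p)^d}.$$

*(ii) **The $\ell_1$ norm:** $m(k_p)\le C_p\left(\frac{2}{\pi p}\right)^d d!$, where $C_p$ depends only on $p$ and $C_1<9$.*

*Proof.* See Appendix D. ∎

**Remark:** For fixed $p$, the infimum of the total mass over all norms is therefore $e^{d\log d+O(d)}$. The sharp Mahler inequality [17] would replace $4p$ by $\pi p$ in (i).

### 3.3 Randomized feature maps

An *unbiased feature map of dimension $D$* on $X\subset\mathbb R^d$ is a random pair of maps $\Phi,\Psi:X\to\mathbb C^D$ such that
$$\mathbb E\,\tilde k(x,x')=k_p(x-x')\quad\text{for all }x,x'\in X,\qquad \tilde k(x,x')=\Phi(x)^{\top}\Psi(x').$$
The coordinates may be dependent and need not be trigonometric. The *variance* of the map is
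$$v=\sup_{x,x'\in X}\mathbb E|\tilde k(x,x')-k_p(x-x')|^2 .$$
The algorithm of [3], with $s$ frequencies of each sign, has $D=4s$.

**Theorem 4.** *The following statements hold for every norm and every $p>0$.*

*(i) **Unit ball:** Every unbiased feature map on $K$ satisfies*
$$D(v+1)\ \ge\ \left(\frac{I_p(K)}{(4\pi)^d}\right)^2\ \ge\ \left(\frac{d!}{e(d+1)^p(8p)^d}\right)^2 .$$
*In particular, $v=\infty$ whenever $I_p(K)=\infty$.*

*(ii) **Whole space:** Every unbiased feature map on $\mathbb R^d$ satisfies $v\ge m(k_p)^2/D$. If the mass is finite, the algorithm of [3] has $v\le4m(k_p)^2/D$.*

*Proof.* See Appendix E. ∎

For fixed $p$, the least dimension giving variance at most one, over all norms and all unbiased maps, is thus $e^{2d\log d+O(d)}$. This holds both on the unit ball and on the whole space. The theorem makes no claim about biased or data-dependent approximations.

## 4 Examples

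**The truncated $\ell_1$ kernel:** Here the exponential factor in Theorem 3(ii) is exact.

**Proposition 2.** *For $k(z)=(1-\|z\|_1)_+$ and an absolute constant $c>0$,*
$$c\,d^{-2}(2/\pi)^d\,d!\le m(k)\le 9\,(2/\pi)^d\,d! .$$

*Proof.* See Appendix F. ∎

The TL1 kernel therefore has an RKKS in every dimension. On $\mathbb R^d$, the number of unbiased features needed for variance at most one is $(2/\pi)^{2d}(d!)^2$, up to a polynomial factor.

**Polyhedral norms:** Triangulate the normal fan of $K$ into $T$ cones, each generated by a set $I$ of $d$ vertices of $K^\circ$. Integrating over the cones gives
$$S_K(z)=\sum_I\frac{|\det I|}{\prod_{b\in I}(1-\langle b,z\rangle)} .$$
We have $(1-\|z\|)^p\le\prod_{b\in I}(1-\langle b,z\rangle)^{p/d}$. Changing variables to $1-\langle b,z\rangle\in[0,2]$ yields $I_p(K)\le2^pT(d/p)^d$. Thus $\alpha(K)=0$, and Theorem 2 recovers [9].

**Curved norms and polynomial kernels:** A Euclidean ball $B$ with center $c$ and radius $\rho$ has
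$$S_B(z)=c_d\,\rho\,(\rho^2-\|z-c\|_2^2)^{-(d+1)/2}. \tag{4.1}$$
Suppose $\partial K$ has a $C^2$ patch of positive Gauss curvature. At each point $u$ of the patch, $K$ is contained in a tangent ball. Hence $S_K(tu)\ge c(u)(1-t)^{-(d+1)/2}$, and $I_p(K)=\infty$ for $p\le(d-1)/2$. In particular, for $d\ge3$ the kernel $(1-\|z\|_q)_+$ has a positive decomposition exactly when $q\in\{1,\infty\}$.

The same estimate gives the classical fact that $(1-\|z\|_2^2/4)_+^p$ has infinite mass for $p\le(d-1)/2$. This range includes the polynomial kernels in the experiments of [3]. The finiteness argument there integrates over the radius without the Jacobian $\omega^{d-1}$. The obstruction concerns the extension by zero; the restriction to the sphere is a PD kernel.

**Arbitrary planar domains:** Let $N(K,\delta)$ be the least number of caps of depth $\delta$ that cover $\partial K$, and put
$$\kappa(K)=\limsup_{\delta\to0}\frac{\log N(K,\delta)}{\log(1/\delta)} .$$
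In the plane, $m(k_p)<\infty$ for $p>\kappa(K)$ by [10].

**Corollary 1.** *In every dimension, $m(k_p)<\infty$ implies $N(K,\delta)=O(\delta^{-p})$. Hence $\kappa(K)$ is the critical exponent for every planar convex body with the origin in its interior.*

*Proof.* See Appendix C.3. ∎

**A norm for which no power works:** On $\mathbb R^3\times\mathbb R$, take $\|(x,t)\|=\max(\|x\|_2,|t|)$. Then
$$S_K(x,t)=c\,(1-\|x\|_2^2)^{-2}(1-t^2)^{-1}.$$
On $K$ we have $k_p\le(1-\|x\|_2)^{(p+1)/2}(1-|t|)^{(p-1)/2}$ for $p>1$. So $I_p(K)<\infty$ for all $p>1$.

Nevertheless, $m(k_p)=\infty$ for every $p>0$. Otherwise the restriction $k_p(\cdot,\frac12)$ would have finite mass on $\mathbb R^3$. Choose a smooth $\chi\ge0$ supported in $\frac14<\|x\|_2<\frac34$ and equal to one near $\|x\|_2=\frac12$. Then
$$\chi(x)\left[(1-\|x\|_2)^p-k_p(x,\tfrac12)\right]$$
would also have finite mass. This function is nonnegative and supported in the ball of radius $\frac12$. Near the boundary of that ball it is comparable to the distance to the boundary. Theorem 1 and (4.1) give a contradiction.

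## 5 Conclusion

The Funk volume of the unit ball governs the total mass of a truncated distance kernel. This volume is factorial in the dimension for every norm, so neither a different norm nor a different unbiased feature map removes the cost of the signed measure construction.

Two points remain open. At $p=1$ our necessary and sufficient conditions differ by a logarithm in the weight. We also do not determine the best exponential factor in Theorem 3(i).

## Appendix

- Section A relates total mass to kernel matrices and proves Proposition 1.
- Sections B and C compare total mass with Funk volume.
- Section D proves the factorial bounds.
- Sections E and F treat feature maps and the TL1 kernel.

## A Proof of Proposition 1

For a convex body $U$, let $w_U(z)=|U\cap(U+z)|/|U|$. This is a continuous PD function with $w_U(0)=m(w_U)=1$. We write $\|\cdot\|_*$ for the trace norm.

**Lemma 1.** *Let $f$ be continuous. For each $\delta>0$, partition $U$ into finitely many measurable cells $U_i$, and choose points $x_i$ within Euclidean distance $\delta$ of all points of $U_i$. Put $a_i=|U_i|/|U|$. Then*
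$$m(fw_U)\le\liminf_{\delta\to0}\left\|\left[\sqrt{a_ia_j}\,f(x_i-x_j)\right]_{ij}\right\|_* .$$

*Proof.* Take $\phi\in C_c^\infty$ with $|\phi|\le1$, and put $\check\phi(z)=(2\pi)^{-d}\int\phi(\omega)e^{-i\langle\omega,z\rangle}d\omega$. Then
$$\int\phi\,\mu_{fw_U}=\frac1{|U|}\iint_{U\times U}f(x-y)\check\phi(x-y)\,dx\,dy .$$
Replace $f(x-y)$ by $f(x_i-x_j)$ on $U_i\times U_j$. The error tends to zero with $\delta$. The resulting step kernel, divided by $|U|$, has the same nonzero singular values as the displayed matrix. Convolution with $\check\phi$ is a contraction on $L^2$, so the pairing is bounded by the sum of these singular values. Let $\delta\to0$ and take the supremum over $\phi$. ∎

If $m(k)<\infty$, Fourier inversion and the Jordan decomposition give a positive decomposition, as in [3].

Conversely, suppose $k=k_+-k_-$. There are Hilbert space valued maps $A,B$ with
$$k(x-y)=\langle A(x),B(y)\rangle,\qquad \|A(x)\|^2=\|B(x)\|^2=q(x):=k_+(x,x)+k_-(x,x).$$
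Fix $z_0$. The sets $E_n=\{x:q(x)\le n,\ q(x+z_0)\le n\}$ cover $\mathbb R^d$. By Baire's theorem, some $E_n$ is dense in a ball $U$.

Apply Lemma 1 to $f=k(\cdot+z_0)$ with points $x_i\in E_n$. The matrix has entries $\langle\sqrt{a_i}A(x_i+z_0),\sqrt{a_j}B(x_j)\rangle$, so its trace norm is at most $n$. Hence $m(fw_U)\le n$.

Since $w_U(0)\ne0$, Wiener's lemma provides a function of finite mass that equals $1/w_U$ near the origin. Thus $k$ agrees near $z_0$ with a function of finite mass. A finite smooth partition of unity on the support of $k$ completes the proof. ∎

## B Proof of Theorem 1

We apply, on each ray, the contour rotation behind the Fejér–Riesz inequality. For a Euclidean unit vector $\theta$ and $\sigma>0$, define
$$G(\lambda)=\frac{\lambda^{d-1}}{(1-i\sigma\lambda)^{d+1}}\int_Kk(z)\,e^{i\lambda(h(\theta)-\langle\theta,z\rangle)}dz .$$
This function is holomorphic near the closed first quadrant. Since $h(\theta)\ge\langle\theta,z\rangle$ on $K$, it is $O(|\lambda|^{-2})$ at infinity in that quadrant. Cauchy's theorem gives
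$$\int_0^\infty G(r)\,dr=i^d\int_0^\infty\frac{y^{d-1}}{(1+\sigma y)^{d+1}}\int_Kk(z)e^{\langle y\theta,z\rangle-h(y\theta)}dz\,dy .$$
For $r>0$ we have $|G(r)|\le(2\pi)^dr^{d-1}|\mu_k(r\theta)|$. The integrand on the right is nonnegative. Take absolute values and let $\sigma\downarrow0$ by monotone convergence:
$$\int_0^\infty y^{d-1}\int_Kk(z)e^{\langle y\theta,z\rangle-h(y\theta)}dz\,dy\le(2\pi)^d\int_0^\infty r^{d-1}|\mu_k(r\theta)|\,dr .$$
Integration over $\theta$ and Tonelli's theorem give $\int_KkS_K\le(2\pi)^dm(k)$. ∎

## C Proof of Theorem 2

The lower bound in (i) is Theorem 1. In this section, constants depend only on $d$ and $p$ unless indicated otherwise. Put $\varepsilon(x)=1-\|x\|=\min_{b\in K^\circ}(1-\langle b,x\rangle)$.

### C.1 A partition of unity

We use the standard covering by Macbeath regions [18]; compare [14]. For $x\in\operatorname{int}K$, let
$$M(x)=(K-x)\cap(x-K)=\{u:|\langle b,u\rangle|\le1-\langle b,x\rangle\text{ for all }b\in K^\circ\}.$$
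If $y\in x+\lambda M(x)$ with $0<\lambda<1$, then $1-\langle b,y\rangle$ lies between $1-\lambda$ and $1+\lambda$ times $1-\langle b,x\rangle$, for every $b\in K^\circ$. Consequently
$$(1-\lambda)M(x)\subset M(y)\subset(1+\lambda)M(x),\qquad\left|\frac{\varepsilon(y)}{\varepsilon(x)}-1\right|\le\lambda,\qquad S_K(y)\ge\frac{S_K(x)}{(1+\lambda)^d}. \tag{C.1}$$
We also have
$$S_K(x)\,|M(x)|\ge2^d/d!. \tag{C.2}$$
Indeed, choose $d$ vectors in $(K-x)^\circ$ with maximal absolute determinant $\Delta$. Then $S_K(x)\ge\Delta$. By Cramer's rule, the dual basis vectors and their negatives lie in $M(x)$. So $|M(x)|\ge2^d/(d!\Delta)$.

Choose a maximal family of points $x_i$ for which the sets $x_i+\frac1{10}M_i$ are disjoint, where $M_i=M(x_i)$. The family is countable. Put $\varepsilon_i=\varepsilon(x_i)$. By (C.1) and (C.2),
$$\sum_i\tau(\varepsilon_i)\le C\int_K\tau(\varepsilon(x))S_K(x)\,dx\qquad\text{for }\tau=\tau_p\text{ and for }\tau(\varepsilon)=\varepsilon^p. \tag{C.3}$$

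By maximality, each set $x+\frac1{10}M(x)$ meets some $x_i+\frac1{10}M_i$. Then $M(x)\subset\frac{11}9M_i$ and $x\in x_i+\frac29M_i$. Hence the sets $x_i+\frac14M_i$ cover $\operatorname{int}K$.

Call $i$ and $j$ neighbors if $x_i+\frac12M_i$ meets $x_j+\frac12M_j$. Neighbors satisfy $\frac13M_i\subset M_j\subset3M_i$. Comparing volumes shows that each index has at most $69^d$ neighbors.

Let $B$ be the Euclidean unit ball. John's theorem gives linear maps $A_i$ with $B\subset A_i^{-1}M_i\subset\sqrt d\,B$. In the coordinates $u=A_i^{-1}(x-x_i)$, convolve the indicator of $\frac38A_i^{-1}M_i$ with a fixed mollifier supported in $\frac18B$. The resulting function $\chi_i$ equals one on $x_i+\frac14M_i$ and is supported in $x_i+\frac12M_i$.

Put $\psi_i=\chi_i/\sum_j\chi_j$, extended by zero. Then $\sum_i\psi_i=\mathbf 1_{\operatorname{int}K}$. For neighbors, $A_j^{-1}A_i$ has operator norm at most $3\sqrt d$. Therefore the functions
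$$g_i(u)=\psi_i(x_i+A_iu)$$
are supported in $\sqrt d\,B$, and their derivatives of each order are bounded uniformly in $i$ and $K$.

### C.2 Averaging over dilations

With $w(t)=p(1-t)^{p-1}$, we have
$$k_p=\sum_iF_i,\qquad F_i(z)=\int_0^1w(t)\psi_i(z/t)\,dt,$$
pointwise and in $L^1$.

**Lemma 2.** $m(F_i)\le C\tau_p(\varepsilon_i)$.

*Proof.* Put $u_i=A_i^{-1}x_i$. Then $x_i\in\|u_i\|_2M_i$. Testing with $b\in K^\circ$ such that $\langle b,x_i\rangle=1-\varepsilon_i$ gives
$$1+\|u_i\|_2\ge1/\varepsilon_i. \tag{C.4}$$
The substitution $\xi=A_i^\top\omega$ gives
$$m(F_i)=\int\left|\int_0^1w(t)\,t^d\mu_{g_i}(t\xi)\,e^{-it\langle\xi,u_i\rangle}dt\right|d\xi .$$
Split the inner integral by a smooth Whitney partition of unity $\{\theta_J\}$ on $(0,1)$. Each interval $J$ has length $\ell$ comparable to its distance from $\{0,1\}$, and there are $O(1)$ intervals at each dyadic length. Let $a$ be the midpoint of $J$, so that $\ell\le Ca$. On $J$, for $j=0,1,2$,
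$$|(w\theta_J)^{(j)}|\le Cw(a)\ell^{-j},\qquad \left|\partial_t^j\left[t^d\mu_{g_i}(t\xi)\right]\right|\le Ca^{d-j}(1+a\|\xi\|_2)^{-d-1}.$$
Using either the trivial bound or two integrations by parts, the piece belonging to $J$ is at most
$$Cw(a)\,\ell\,a^d(1+a\|\xi\|_2)^{-d-1}(1+\ell|\langle\xi,u_i\rangle|)^{-2}.$$
Its integral over $\xi$ is at most $Cw(a)\ell/(1+\ell\|u_i\|_2/a)$.

If $a\le\frac12$, then $\ell\asymp a$ and $w(a)\asymp1$. By (C.4), these pieces contribute at most $C\varepsilon_i$ in total. If $a>\frac12$, then $w(a)\ell\asymp\ell^p$. These pieces contribute at most
$$C\sum_{n\ge0}2^{-np}\min(1,2^n\varepsilon_i)\le C\tau_p(\varepsilon_i).$$
Since $\varepsilon_i\le\tau_p(\varepsilon_i)$, the lemma follows. ∎

Summing Lemma 2 and using (C.3) proves (i). Part (ii) follows from (i) and Proposition 1.

In (iii), a decomposable $k\ge ck_p$ forces $I_p(K)<\infty$ by Proposition 1 and Theorem 1. Conversely, suppose $I_p(K)<\infty$ and take
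$$k(z)=\tfrac12\sum_i\varepsilon_i^p\left(\psi_i(z)+\psi_i(-z)\right).$$
By (C.1), $(2/3)^pk_p\le k\le2^pk_p$. Since $m(\psi_i)=m(g_i)\le C$, (C.3) shows that the series converges uniformly and that $m(k)<\infty$. ∎

### C.3 Proof of Corollary 1

For small $\delta$, consider the indices $i$ for which $x_i+\frac14M_i$ meets $(1-\delta)\partial K$. They satisfy $\frac45\delta\le\varepsilon_i\le\frac43\delta$. By (C.3) and Theorem 1, there are at most $C\delta^{-p}m(k_p)$ of them.

For each such $i$, choose $b\in K^\circ$ with $\langle b,x_i\rangle=\|x_i\|$. Every $y\in x_i+\frac14M_i$ has $\langle b,y\rangle\ge1-2\delta$, and so does its radial projection to $\partial K$. The corresponding caps cover $\partial K$ and have depth $O_K(\delta)$. ∎

## D Proof of Theorem 3

### D.1 Funk balls are large

**Lemma 3.** *For every origin-symmetric convex body $K$, every $R>0$ and every $0<\delta<1$,*
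$$V_K(1-\delta e^{-R})\ge(1-\delta)^d\,(R/2)^d\,d!\,|K||K^\circ| .$$

*Proof.* Both sides are continuous in $K$ for the Hausdorff metric. We may therefore assume that $K=\{x:\langle b,x\rangle\le1\text{ for all }b\in\mathcal B\}$, with $\mathcal B$ finite and symmetric. Put
$$\varphi(t)=1-\delta e^{-R(1+t)/2},\qquad r=\varphi(1)=1-\delta e^{-R}.$$
The function $\varphi$ is strictly increasing, and $\varphi'=(R/2)(1-\varphi)$. For $y\in K$, define the perturbed polytope
$$K_y=\{x:\langle b,x\rangle\le\varphi(\langle b,y\rangle)\text{ for all }b\in\mathcal B\}.$$
Since $|\langle b,y\rangle|\le1$, we have $(1-\delta)K\subset K_y\subset rK$. Let $J(x,y)$ be the set of $b\in\mathcal B$ for which equality holds in the definition of $K_y$.

For each $J\subset\mathcal B$ that generates a pointed $d$-dimensional cone, fix a triangulation $T(J)$ of that cone by simplicial cones generated by $d$-element subsets of $J$.

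For a basis $I\subset\mathcal B$, let $x_I(y)$ solve $\langle b,x\rangle=\varphi(\langle b,y\rangle)$ for $b\in I$. In the coordinates $(\langle b,\cdot\rangle)_{b\in I}$, this map applies $\varphi$ to each coordinate. It is therefore injective, with Jacobian
$$\det Dx_I(y)=(R/2)^d\prod_{b\in I}\left(1-\langle b,x_I(y)\rangle\right). \tag{D.1}$$
Define the Borel sets
$$E_I=\{y\in K:\ x_I(y)\in K_y\text{ and }I\in T(J(x_I(y),y))\}.$$
We count the bases first with $y$ fixed, and then with $x$ fixed.

**Fixed $y$: the cones cover space.** The normal cones at the vertices of $K_y$ cover $\mathbb R^d$. Hence so do the cones generated by the bases $I$ with $y\in E_I$. On such a cone, the support function of $K_y$ equals $\langle\eta,x_I(y)\rangle$, and this is at most $h(\eta)$. Thus
$$d!\,|K^\circ|=\int e^{-h(\eta)}d\eta\le\sum_{I:\,y\in E_I}\frac{|\det I|}{\prod_{b\in I}\varphi(\langle b,y\rangle)}\le(1-\delta)^{-d}\sum_{I:\,y\in E_I}|\det I| .$$
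Integration over $y\in K$ gives
$$\sum_I|\det I|\,|E_I|\ge(1-\delta)^d\,d!\,|K||K^\circ|. \tag{D.2}$$

**Fixed $x$: the cones do not overlap.** Suppose $x=x_I(y)=x_{I'}(y')$ with $y\in E_I$ and $y'\in E_{I'}$. Suppose also that some $\eta$ lies in the interiors of both cones.

Since $x\in K_{y'}$ and $\varphi$ is increasing, $\langle b,y'-y\rangle\ge0$ for all $b\in I$. Likewise $\langle b,y'-y\rangle\le0$ for all $b\in I'$. Hence $\langle\eta,y'-y\rangle=0$. The vector $\eta$ is a strictly positive combination of the basis $I$, so $y'=y$. Then $I$ and $I'$ belong to the same triangulation $T(J(x,y))$, which forces $I=I'$.

The cones generated by the bases $I$ with $x\in x_I(E_I)$ therefore have disjoint interiors. For $\lambda_b\ge0$ we have $h(\sum_b\lambda_bb)\le\sum_b\lambda_b$. Restricting the integral defining $S_K$ to these cones gives
$$S_K(x)\ge\sum_{I:\,x\in x_I(E_I)}\frac{|\det I|}{\prod_{b\in I}(1-\langle b,x\rangle)} .$$
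Every set $x_I(E_I)$ lies in $rK$. Integrate over $rK$ and change variables using (D.1):
$$V_K(r)\ge(R/2)^d\sum_I|\det I|\,|E_I| .$$
Now apply (D.2). ∎

To prove Theorem 3(i), substitute $\varepsilon=\delta e^{-R}$ in the layer-cake formula:
$$I_p(K)=\int_0^1p\varepsilon^{p-1}V_K(1-\varepsilon)\,d\varepsilon\ge\delta^p(1-\delta)^d\,d!\,|K||K^\circ|\int_0^\infty pe^{-pR}(R/2)^d\,dR .$$
The last integral equals $d!/(2p)^d$. Take $\delta=1/(d+1)$, so that $(1-\delta)^d\ge1/e$. Theorem 1 and (2.1) complete the proof. ∎

### D.2 The upper bound for the $\ell_1$ norm

We write the kernel as a superposition of exponentials of the norm, as in [11]. With $s=1+i\tau$, Laplace inversion gives
$$k_p(z)=\frac{\Gamma(p+1)}{2\pi}\int_{\mathbb R}\frac{e^s}{s^{p+1}}\prod_{j=1}^de^{-s|z_j|}\,d\tau .$$
The one-dimensional factor has spectral density $s/(\pi(s^2+\omega^2))$. Write $s=|s|e^{i\theta}$ and substitute $\omega=|s|\tan(\phi/2)$. Then
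$$m(e^{-s|\cdot|})=\frac1\pi\int_0^\pi\frac{d\phi}{\sqrt{1-\sin^2\theta\,\sin^2\phi}}=\sum_{n\ge0}\left[4^{-n}\binom{2n}{n}\right]^2\sin^{2n}\theta\le1+\frac2\pi\log|s| .$$
The last step uses $4^{-n}\binom{2n}n\le(\pi n)^{-1/2}$ for $n\ge1$ and $\cos\theta=1/|s|$.

Put $1+|\tau|=e^y$, so that $e^y/\sqrt2\le|s|\le e^y$. Minkowski's inequality yields
$$m(k_p)\le\frac{2^{(p+1)/2}e\,\Gamma(p+1)}\pi\int_0^\infty e^{-py}\left(1+\frac{2y}\pi\right)^ddy\le\frac{2^{(p+1)/2}e^{1+\pi p/2}\,\Gamma(p)}{\pi}\left(\frac2{\pi p}\right)^dd! .$$
For $p=1$ the prefactor is $2e^{1+\pi/2}/\pi<9$. ∎

## E Proof of Theorem 4

We use the standard comparison of rank and trace norm. Apply Lemma 1 with $f=k_p$, $U=\lambda K$ and points $x_i\in U_i$. The matrix in that lemma is the expectation of $[\sqrt{a_ia_j}\,\tilde k(x_i,x_j)]$, which has rank at most $D$. The trace norm of a matrix of rank at most $D$ is at most $\sqrt D$ times its Frobenius norm. By convexity and the Cauchy–Schwarz inequality, the expectation has squared trace norm at most
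$$D\Big(v+\sum_{i,j}a_ia_jk_p(x_i-x_j)^2\Big).$$
As the mesh tends to zero, the sum converges to $|U|^{-1}\int k_p^2w_U\le\lambda^{-d}$. Therefore
$$m(k_pw_{\lambda K})^2\le D(v+\lambda^{-d}). \tag{E.1}$$

For (i), take $\lambda=1$. If $z\in K$, then $\frac z2+\frac12K\subset K\cap(K+z)$, so $w_K(z)\ge2^{-d}$. Theorem 1 gives $m(k_pw_K)\ge(4\pi)^{-d}I_p(K)$. Now use Theorem 3(i).

For (ii), let $\lambda\to\infty$. Then $k_pw_{\lambda K}\to k_p$ in $L^1$, so the spectral densities converge pointwise. Fatou's lemma and (E.1) give $m(k_p)^2\le Dv$.

The algorithm of [3] averages $s$ independent cosines for each Jordan component $\mu_\pm$, weighted by its mass $\|\mu_\pm\|$. Its variance is at most $(\|\mu_+\|^2+\|\mu_-\|^2)/s\le4m(k_p)^2/D$. ∎

## F Proof of Proposition 2

The upper bound is Theorem 3(ii). Since $m(k)\ge1$, it suffices to prove the lower bound for $d\ge2$. Constants in this section are absolute.

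Let $\Lambda(t)=(1-|t|)_+$, which has mass one, and put $n(\lambda)=m(\Lambda\,e^{i\lambda|\cdot|})$. The spectral density of $\Lambda\,e^{i\lambda|\cdot|}$ is $(q(\lambda-\omega)+q(\lambda+\omega))/(2\pi)$, where
$$q(u)=\frac iu+\frac{1-e^{iu}}{u^2}.$$
Let $\lambda\ge1$, and integrate over the set where $\big||\omega|-\lambda\big|\ge1$. The main term $|2\lambda/(\lambda^2-\omega^2)|$ has integral $2\log(4\lambda^2-1)\ge4\log\lambda$. The two remainders have total integral at most $8$. Hence
$$n(\lambda)\ge\frac2\pi\log(\lambda/e^2). \tag{F.1}$$

Write $z=(z_1,z')$ and put
$$\chi(z')=\prod_{j=2}^d\Lambda(2dz_j),\qquad\rho(z')=1-\|z'\|_1 .$$
On the support of $\chi$ we have $\rho\in[\frac12,1]$ and $|z_j|=(1-\Lambda(2dz_j))/(2d)$. It follows that $m(\chi)=1$ and $m(\chi\rho)\le1$.

Fix $\beta\in C_c^\infty(0,2)$ equal to one on $[\frac12,1]$, and set
$$F(z)=\beta(z_1)\chi(z')k(z)=\beta(z_1)\chi(z')(\rho-z_1)_+ .$$
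In the sense of distributions,
$$\partial_{z_1}^2F=\chi\cdot\left[\delta_\rho+\left(\beta''(z_1)(\rho-z_1)-2\beta'(z_1)\right)\mathbf 1_{z_1<1/2}\right].$$
Thus the partial transform $F_\tau(z')=\int F(z)e^{-i\tau z_1}dz_1$ satisfies
$$-\tau^2F_\tau=\chi e^{-i\tau\rho}+a(\tau)\chi\rho+b(\tau)\chi,\qquad|a(\tau)|,|b(\tau)|\le C .$$
The first term on the right is a tensor product, with mass $n(\tau/(2d))^{d-1}$. Moreover,
$$\frac1{2\pi}\int m(F_\tau)\,d\tau=m(F)\le m(\beta)\,m(k).$$
Using $m(k)\ge1$ and (F.1), we conclude that
$$C\,m(k)\ge\int_{2de^2}^\infty\frac{n(\tau/(2d))^{d-1}}{\tau^2}\,d\tau\ge\left(\frac2\pi\right)^{d-1}\frac{(d-1)!}{2de^2}.$$
This is the claimed lower bound. ∎
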